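\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\E{{\bf E}}
\def\P{{\bf P}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{On the exact region of normality and the error probability of sequential LS-estimates in unstable autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galtchouk and Konev stop the least squares estimate in an unstable AR($p$) model when the trace of the observed Fisher information reaches a high level. We find all parameter values at which the standardized estimate is asymptotically standard normal: the unit circle must carry at most one real root or one conjugate pair, and these roots must be simple. The convergence is uniform on compact subsets of this region. Elsewhere we compare the limiting error probability of the $\chi^2$ confidence ellipsoid with its nominal value $\alpha$. If the unit roots are simple and occupy $m\ge1$ frequencies, the ratio tends to $(m+1)/2$ as $\alpha\to0$. It tends to $1$ for a fixed sample size, and also when the trace is replaced by the determinant. At a multiple unit root it tends to infinity.
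\end{abstract}

\section{Introduction}

Let the observations follow the AR($p$) equation
\begin{equation}\label{1.1}
x_n=\theta_1x_{n-1}+\ldots+\theta_px_{n-p}+\varepsilon_n,\qquad n\ge1,
\end{equation}
with zero initial values. Throughout, the $\varepsilon_n$ are i.i.d.\ with mean zero and known variance $0<\sigma^2<\infty$. With $X_n=(x_n,\ldots,x_{n-p+1})'$, the least squares estimate (LSE) of $\theta=(\theta_1,\ldots,\theta_p)'$ is
$$
\theta(n)=M_n^{-1}\sum_{i=1}^nX_{i-1}x_i,\qquad M_n=\sum_{i=1}^nX_{i-1}X_{i-1}'
$$
(put $\theta(n)=0$ if $M_n$ is singular). The stability region $\Lambda_p$ consists of those $\theta$ for which all roots of $\mathcal P(z)=z^p-\theta_1z^{p-1}-\ldots-\theta_p$ have modulus less than one. We work on its closure $[\Lambda_p]$ and study
\begin{equation}\label{1.2}
Z_n=\sigma^{-1}M_n^{1/2}(\theta(n)-\theta),\qquad Q_n=\|Z_n\|^2,
\end{equation}
where $M_n^{1/2}$ is the symmetric root. The usual confidence ellipsoid is $\{\theta:Q_n\le q\}$, and its nominal error probability is $\P(\chi^2_p>q)$.

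Inside $\Lambda_p$ the vector $Z_n$ is asymptotically standard normal. On the boundary its limits are Brownian functionals, described by Chan and Wei (1988). For $p=1$, Lai and Siegmund (1983) restored normality, uniformly on $[-1,1]$, by sampling until the observed information reaches a given level. Galtchouk and Konev carried this idea to higher orders by means of the stopping time
\begin{equation}\label{1.3}
\tau(h)=\inf\{n\ge1:\ \tr M_n\ge h\sigma^2\}.
\end{equation}
Their papers treat the stable AR($p$) model (2004), the unstable AR(2) model (2006, 2010) and the unstable AR($p$) model (2008). The last of these asserts uniform normality of $Z_{\tau(h)}$ on compact sets where three conditions hold. The third condition makes $M_n/\tr M_n$ converge to a nonsingular matrix. A related result, for a scalar test statistic and one root near $1$, is due to Hitomi, Nagai, Nishiyama and Tao (2023).

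For $p\ge3$, however, the third condition holds at no boundary point (Remark 2.1). We therefore ask what the rule (\ref{1.3}) actually does on the boundary. Where does it give normality? Where it does not, is the ellipsoid at least more reliable than with a fixed sample size?

Theorem 2.1 settles the first question for every $p$. The region of normality contains almost all of the boundary. For $p\le2$ we claim no novelty for the positive half of this theorem. The answer to the second question is negative. With $m\ge1$ simple unit frequencies, the trace rule multiplies small error probabilities by $(m+1)/2$, whereas the factor is $1$ for a fixed sample size. Theorem 2.2 gives the factor for all the matrix means of Kiefer (1974). For $p\ge2$, the determinant is the only one among them whose factor is $1$ for all configurations of simple unit roots. At a multiple unit root the factor of the trace rule is infinite (Theorem 2.3).

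Several of our tools are borrowed. Lemma 3.2 rests on a functional form of the theorem of Chan and Wei. Lemma 3.3 is a random scaling identity of the kind studied by Yor (1995). The Bessel process in Lemma 3.4 was used for the Lai--Siegmund rule by Nagai, Nishiyama and Hitomi (2018). For a real root, the density in that lemma is that of the Dickey--Fuller $t$-ratio, whose exact form and tails were studied by Abadir (1995). Evaluating small probabilities by mixing likelihood ratios is a classical method of sequential analysis; see Siegmund (1985).

Section 2 states the results and proves Theorem 2.1. Section 3 contains the lemmas. Section 4 quotes two limit theorems and proves Theorems 2.2 and 2.3.

\section{Sequential least squares estimate.\\ Region of normality and error probability.}

For $\theta\in[\Lambda_p]$, let $\zeta_j=e^{\mathrm i\omega_j}$, $1\le j\le m$, be the distinct roots of $\mathcal P$ of modulus one with $0\le\omega_j\le\pi$. We call $m=m(\theta)$ the number of unit frequencies. Let $k_j$ be the multiplicity of $\zeta_j$. Put $d_j=1$, $\F_j=\R$ if $\zeta_j=\pm1$, and $d_j=2$, $\F_j=\mathbb C$ otherwise. There are $p_0=p-\sum d_jk_j$ roots inside the circle. Define
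\begin{equation}\label{2.1}
\Lambda_p^*=\{\theta\in[\Lambda_p]:\ k_1+\ldots+k_m\le1\}.
\end{equation}

{\it Example 2.1.} The set $\Lambda_2^*$ is the closed stability triangle without its vertices $(0,1)$ and $(\pm2,-1)$. In general $[\Lambda_p]\setminus\Lambda_p^*$ has dimension at most $p-2$, while $\partial\Lambda_p$ has dimension $p-1$.

\begin{remark}\rm
Condition 3 of Galtchouk and Konev (2008) concerns the system
$$
\kappa_j=\sum_{l=1}^p\theta_l\kappa_{|j-l|},\quad 1\le j\le p-1,\qquad \kappa_0=1
$$
(their (2.3), read as in their (3.11)). It requires that the solution be unique and that the $p\times p$ matrix $(\kappa_{|i-j|})$ be positive definite. If $e^{\mathrm i\omega}$ is a root of $\mathcal P$, then $\kappa_j=\cos j\omega$ is a solution, and its matrix has rank at most two. So for $p\ge3$ the condition fails on all of $\partial\Lambda_p$, including the points of their numerical Example 2.2.
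\end{remark}

\begin{theorem}
Let $\Phi_p$ be the standard normal distribution function on $\R^p$. For every compact set $K\subset\Lambda_p^*$,
\begin{equation}\label{2.2}
\lim_{h\to\infty}\sup_{\theta\in K}\sup_{t\in\R^p}\left|\P_\theta(Z_{\tau(h)}\le t)-\Phi_p(t)\right|=0.
\end{equation}
If $\theta\in[\Lambda_p]\setminus\Lambda_p^*$, then $Z_{\tau(h)}$ does not converge in law to $\mathcal N(0,I_p)$, whichever square root of $M_{\tau(h)}$ is used in (\ref{1.2}).
\end{theorem}

{\sl Proof.} In all proofs we take $\sigma=1$, and $\Rightarrow$ denotes convergence in law. Blocks of dimension zero are to be omitted.

Off $\Lambda_p^*$, Theorems 2.2 and 2.3 below show that the limit law of $Q_{\tau(h)}$ is not $\chi_p^2$. This gives the second assertion. For (\ref{2.2}), by compactness and P\'olya's theorem, it is enough to prove $Z_{\tau(h)}\Rightarrow\mathcal N(0,I_p)$ along sequences $h\to\infty$, $\theta^h\to\theta^0$ in $K$. We may pass to subsequences. If $\theta^0\in\Lambda_p$, apply Lemma 3.1 with $V_n=X_n$ and $N=h$. Then $\tau(h)/h$ tends to a positive constant, and the claim follows.

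Now let $\theta^0$ have the simple unit root $\zeta_1$, and write $d=d_1$. The polynomial of $\theta^h$ has a simple root $\zeta\to\zeta_1$ with $|\zeta|\le1$, which is real if $d=1$. Let $y_n=\zeta y_{n-1}+\varepsilon_n$, $y_0=0$. Put $U_n=y_n$ if $d=1$ and $U_n=(\re y_n,\im y_n)'$ if $d=2$. By (\ref{3.1}),
$$
X_n=T_h\binom{U_n}{V_n},\qquad V_n=A_hV_{n-1}+e_1\varepsilon_n,
$$
where $T_h\to T_0$ with $T_0$ invertible, and $A_h\to A_0$ with $A_0$ of spectral radius less than one. Put $\epsilon=1-|\zeta|^2$. We distinguish two cases and choose a time scale $N$ in each:
$$
\hbox{(a)}\ \ \epsilon\sqrt h\to2c<\infty,\ N=\sqrt h;\qquad\quad
\hbox{(b)}\ \ \epsilon\sqrt h\to\infty,\ N=\epsilon h.
$$
In both, $\sqrt h=O(N)$ and $N=o(h)$. Let $H_n=\sum_{i\le n}|y_{i-1}|^2$. Since $\E|y_n|^2\le\min(n,1/\epsilon)$, we have $\E H_{[Nt]}=O(h)$ for fixed $t$. Summing the recursions over $i\le n$ gives
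\begin{align}
|y_n|^2+\epsilon H_n&=\sum\varepsilon_i^2+2\re\Big(\zeta\sum y_{i-1}\varepsilon_i\Big),\label{2.3}\\
y_n^2+(1-\zeta^2)\sum y_{i-1}^2&=\sum\varepsilon_i^2+2\zeta\sum y_{i-1}\varepsilon_i,\notag\\
y_nV_n+(I-\zeta A_h)\sum y_{i-1}V_{i-1}&=\sum(\zeta y_{i-1}e_1+A_hV_{i-1}+e_1\varepsilon_i)\varepsilon_i.\notag
\end{align}
By Doob's inequality the right-hand sides are $O_\P(N)$, uniformly in $n\le Nt$. Hence, with the same uniformity, $|y_n|^2=O_\P(N)=o_\P(h)$, and by Lemma 3.1
\begin{equation}\label{2.4}
\sum U_{i-1}U_{i-1}'=\frac{H_n}{d}I_d+o_\P(h),\qquad
\sum U_{i-1}V_{i-1}'=o_\P(\sqrt{hN}).
\end{equation}

Let $W_0^N$ and $F_0$ be as in Lemma 3.1. We claim that, as processes,
\begin{equation}\label{2.5}
\Big(h^{-1}H_{[Nt]},\ \sqrt{d/h}\sum_{i\le Nt}U_{i-1}\varepsilon_i,\ W_0^N(t)\Big)\Rightarrow(H(t),\mathcal M(t),W_0(t)).
\end{equation}
Here $H$ is continuous and increases strictly to infinity, $\mathcal M$ is a continuous martingale with bracket $HI_d$, and $W_0$ is a standard Brownian motion independent of $(H,\mathcal M)$.

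In case (b), divide (\ref{2.3}) by $N$. The martingale term is $O_\P(\sqrt h/N)$, and $\E|y_n|^2/N\le h/N^2\to0$. Thus $H(t)=t$, and (\ref{2.5}) follows from (\ref{2.4}) and Proposition A of the Appendix.

In case (a), use Lemma 3.1 with $\eta_1=\zeta/|\zeta|$. The sequence $\eta_1^{-n}y_n$ is an autoregression with coefficient $|\zeta|=1-(c+o(1))/N$ and noise $\eta_1^{-n}\varepsilon_n$. Summation by parts gives
$$
\sqrt{d/N}\,\eta_1^{-[Nt]}y_{[Nt]}\Rightarrow Y(t)=\int_0^te^{-c(t-s)}dW_1(s).
$$
By Proposition B, jointly with this, $\sqrt{d/h}\sum_{i\le Nt}\bar y_{i-1}\varepsilon_i\Rightarrow d^{-1/2}\zeta_1\int_0^t\bar Y\,dW_1$. So (\ref{2.5}) holds with $H(t)=d^{-1}\int_0^t|Y|^2ds$.

By (\ref{2.4}), $h^{-1}\tr M_{[Nt]}\Rightarrow c_1H(t)$ for a constant $c_1>0$. Therefore $\tau/N\Rightarrow\nu=H^{-1}(1/c_1)$, jointly with (\ref{2.5}), where $\tau=\tau(h)$. The martingale $\exp(\mathrm iu'\mathcal M+\|u\|^2H/2)$ is bounded up to time $\nu$, so $\mathcal M(\nu)$ is $\mathcal N(0,I_d/c_1)$. The vector $W_0(\nu)/\sqrt\nu$ is standard normal and independent of it. With $D=\diag(\sqrt h\,I_d,\sqrt\tau\,I_{p-d})$ we obtain
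$$
G=D^{-1}T_h^{-1}M_\tau(T_h')^{-1}D^{-1}\stackrel{\P}{\to}G_0=\diag\big((dc_1)^{-1}I_d,\,F_0\big),
$$
$$
s=D^{-1}T_h^{-1}\sum_{i\le\tau}X_{i-1}\varepsilon_i\Rightarrow\mathcal N(0,G_0).
$$

It remains to pass to the symmetric root. Let $G=CC'$ be the Cholesky factorization, with $C$ lower triangular, and put $B=T_hDCD^{-1}$. Since $\delta=\sqrt{\tau/h}\to0$, the matrix $B$ tends in probability to a nonrandom invertible $B_0$. We have
$$
Z_\tau=O\,C^{-1}s,\qquad O=M_\tau^{-1/2}BD,
$$
where $O$ is orthogonal and $C^{-1}s\Rightarrow\mathcal N(0,I_p)$. The matrix $O'BD$ is symmetric positive definite. So the diagonal blocks of $O'B$ are symmetric positive definite, and its lower left block is $\delta$ times the transpose of its upper right block.

Along a subsequence on which $B$ and $\delta$ converge a.s., every limit point $O_0$ of $O$ therefore makes $B_1=O_0'B_0$ block upper triangular with symmetric nonnegative definite diagonal blocks. Only one such matrix satisfies $B_1'B_1=B_0'B_0$. Hence $O$ converges in probability to a nonrandom orthogonal matrix, and $Z_\tau\Rightarrow\mathcal N(0,I_p)$. \eop

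We turn to the error probability of the ellipsoid. To see the role of the trace, we include (\ref{1.3}) in the family
\begin{equation}\label{2.6}
\tau_\gamma(h)=\inf\{n\ge1:\Psi_\gamma(M_n)\ge h\sigma^2\},\qquad
\Psi_\gamma(M)=\begin{cases}(\tr M^\gamma)^{1/\gamma},&\gamma\ne0,\\(\det M)^{1/p},&\gamma=0.\end{cases}
\end{equation}
For $\gamma<0$ and singular $M$ we put $\Psi_\gamma(M)=0$. Thus $\tau_1=\tau$. In the situations below, $Q_{\tau_\gamma(h)}$ converges in law as $h\to\infty$ to a variable $Q_{\theta,\gamma}$ whose law does not depend on that of the noise (Lemma 3.2). The ratio of the limiting error probability to the nominal one is
$$
R_{\theta,\gamma}(q)=\frac{\P(Q_{\theta,\gamma}>q)}{\P(\chi_p^2>q)}.
$$

\begin{theorem}
Let $\theta\in\partial\Lambda_p$ have $m$ unit frequencies, all simple. Then
\begin{equation}\label{2.7}
\lim_{q\to\infty}R_{\theta,\gamma}(q)=
\begin{cases}
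(m+1)/2,&\gamma>0,\\
1/2,&\gamma<0,\ m\ge2,\ p_0=0,\\
1,&\hbox{otherwise}.
\end{cases}
\end{equation}
For the LSE with a fixed sample size, the corresponding limit is $1$.
\end{theorem}

\begin{theorem}
Let $\theta\in\partial\Lambda_p$, and let the largest multiplicity of a unit root be $k=k_1\ge2$. There is $c>0$ such that, for all large $q$,
\begin{equation}\label{2.8}
R_{\theta,1}(q)\ge c\left(\frac{q^{k-1}}{(\log q)^k}\right)^{d_1}.
\end{equation}
In particular $R_{\theta,1}(q)\to\infty$. The same bound holds for a fixed sample size.
\end{theorem}

{\it Example 2.2.} The seasonal random walk $x_n=x_{n-p}+\varepsilon_n$ has $m=[p/2]+1$. The factor of the trace rule is $3/2$ for $p=2$, $2$ for quarterly data and $4$ for monthly data. The factor of the determinant rule is $1$ in each case.

\medskip
In these two theorems $h\to\infty$ first and then $q\to\infty$. We do not claim that the exponent in (\ref{2.8}) is sharp. Both proofs are in Section 4.

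\section{Auxiliary propositions.}

We first split the process according to its roots. Write $\mathcal P(z)=\mathcal P_0(z)\prod_\zeta(z-\zeta)^{k_\zeta}$, where $\zeta$ runs over a set of nonzero roots closed under conjugation, and $\mathcal P_0$, of degree $p_0$, does not vanish on this set. Let $\mathsf B$ be the backshift, with $\varepsilon_n=0$ for $n\le0$, and put
$$
y_n^{\zeta,l}=(1-\zeta\mathsf B)^{-l}\varepsilon_n,\qquad1\le l\le k_\zeta.
$$
Let $U_n$ list the real coordinates of the $y_n^{\zeta,l}$ with $\im\zeta\ge0$. Let $V_n$ be the state vector of the autoregression with characteristic polynomial $\mathcal P_0$ and the same noise. Then
\begin{equation}\label{3.1}
X_n=T\binom{U_n}{V_n}
\end{equation}
with a real invertible matrix $T$. Indeed, put $\Pi(z)=z^p\mathcal P(1/z)$ and $\Pi_0(z)=z^{p_0}\mathcal P_0(1/z)$. The $p$ functions $(1-\zeta z)^{-l}$ and $z^i/\Pi_0(z)$, $0\le i<p_0$, are linearly independent. Each has the form $f/\Pi$ with $\deg f<p$, and the coefficients of these $f$ give $T^{-1}$. This also shows that $T$ depends continuously on the $\zeta$ and on $\mathcal P_0$.

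Below, $W_0,W_1,\ldots,W_m$ are independent Brownian motions in $\R^{p_0},\F_1,\ldots,\F_m$, with independent standard real coordinates. We write $e_1=(1,0,\ldots,0)'$.

\begin{lemma}
Let $N\to\infty$ and $V_n=AV_{n-1}+e_1\varepsilon_n$, $V_0=0$, where the companion matrix $A$ may depend on $N$ and tends to a matrix $A_0$ of spectral radius less than one. Let $|\eta_j|=1$ and $\eta_j\to\zeta_j$, with $\eta_j=\zeta_j$ if $d_j=1$. Put $F_0=\sum_{i\ge0}A_0^ie_1e_1'(A_0')^i>0$. Then, uniformly in $n\le Nt$ and for any sequence $\eta=\eta(N)$ of modulus one,
\begin{equation}\label{3.2}
V_n=o_\P(\sqrt N),\quad \sum_{i\le n}V_{i-1}V_{i-1}'=nF_0+o_\P(N),\quad \sum_{i\le n}\eta^{i}V_{i-1}=o_\P(N).
\end{equation}
The processes
$$
W_0^N(t)=\frac1{\sqrt N}\sum_{i\le Nt}F_0^{-1/2}V_{i-1}\varepsilon_i,\qquad
W_j^N(t)=\sqrt{\frac{d_j}N}\sum_{i\le Nt}\eta_j^{-i}\varepsilon_i
$$
converge jointly in law to $W_0,\ldots,W_m$.
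\end{lemma}

{\sl Proof.} For large $N$ we have $\|A^n\|\le C\varrho^n$ with fixed $\varrho<1$. So $\E\|V_n\|^2\le C$ and $\|V_n\|\le C\max_{i\le n}|\varepsilon_i|=o_\P(\sqrt N)$. For $\Sigma_n=\sum_{i\le n}V_{i-1}V_{i-1}'$, the recursion, the law of large numbers and Doob's inequality give
$$
\Sigma_n-A\Sigma_nA'=ne_1e_1'+o_\P(N).
$$
Likewise,
$$
(I-\eta A)\sum_{i\le n}\eta^{i-1}V_{i-1}=e_1\sum_{i\le n}\eta^i\varepsilon_i-\eta^nV_n=O_\P(\sqrt N).
$$
This proves (\ref{3.2}). Also $N^{-1}\sum_{i\le Nt}\eta^i\to0$ whenever $\eta$ stays away from $1$. Together these relations identify the limits of all the brackets, and Proposition A applies. \eop

Now fix $\theta\in\partial\Lambda_p$ and use (\ref{3.1}) with the set of all unit roots. For $1\le j\le m$ put $Y_{j,1}=W_j$, $Y_{j,l+1}(t)=\int_0^tY_{j,l}\,ds$ and $Y_j=(Y_{j,1},\ldots,Y_{j,k_j})'$. Define
$$
S_j(t)=\int_0^t\bar Y_j\,dW_j,\qquad J_j(t)=\int_0^t\bar Y_jY_j'\,ds,\qquad S_0=W_0,\qquad J_0(t)=tI_{p_0},
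$$
\begin{equation}\label{3.3}
\cQ(t)=\sum_{j=0}^mS_j(t)^*J_j(t)^{-1}S_j(t),
\end{equation}
where $*$ is the conjugate transpose. Each $J_j(t)$ is a.s.\ positive definite for $t>0$. Otherwise $Y_{j,k_j}$ would solve a homogeneous linear differential equation with zero initial data, and would vanish on $[0,t]$. When all $k_j=1$, we put, for $J=(J_1,\ldots,J_m)\in(0,\infty)^m$,
$$
\Gamma(J)=T\diag(d_1^{-2}J_1I_{d_1},\ldots,d_m^{-2}J_mI_{d_m},0_{p_0})\,T'.
$$

\begin{lemma}
Let $k=\max k_j$, and suppose that $\gamma=1$ or $k=1$. Then $Q_n\Rightarrow\cQ(1)$ and $Q_{\tau_\gamma(h)}\Rightarrow\cQ(H^{-1}(1))$. The process $H$ and its scaling exponent $\kappa$ are as follows, with positive constants $c,c_j$.

{\rm(i)} If $\gamma=1$, then $H(t)=\sum_{j:k_j=k}c_j\int_0^t|Y_{j,k}|^2ds$ and $\kappa=2k$.

{\rm(ii)} If $k=1$, and either $\gamma>0$, or $\gamma<0$ and $p_0=0$, then $H(t)=\Psi_\gamma(\Gamma(J(t)))$ and $\kappa=2$.

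{\rm(iii)} If $k=1$ and $\gamma=0$, then $H(t)=c\,\big(t^{p_0}\prod_{j\ge1}J_j(t)^{d_j}\big)^{1/p}$ and $\kappa=2-p_0/p$.

{\rm(iv)} If $k=1$, $\gamma<0$ and $p_0>0$, then $H(t)=ct$ and $\kappa=1$.
\end{lemma}

{\sl Proof.} The statistic $Q_n$ is unchanged by invertible linear transformations of the regressors, including complex ones. We use the regressors $N^{-1/2}V_n$ and $N^{-l}y_n^{\zeta,l}$, with $\zeta$ running over all unit roots. Since $\zeta^{-n}y_n^{\zeta,l}$ is the $l$-fold partial sum of $\zeta^{-n}\varepsilon_n$, Lemma 3.1 gives
$$
N^{1/2-l}\zeta_j^{-[Nt]}y_{[Nt]}^{\zeta_j,l}\Rightarrow d_j^{-1/2}Y_{j,l}(t).
$$
By Proposition B, the block of $\zeta_j$ has limiting Gram matrix $J_j(t)/d_j$ and limiting score $\zeta_jS_j(t)/d_j$. If $d_j=2$, the block of $\bar\zeta_j$ has the conjugate limits.

Every entry of the Gram matrix outside the diagonal blocks has the form $N^{-1}\sum_{i<[Nt]}f_N(i/N)v_i$, where $f_N$ converges in law to a continuous process. Here $v_i$ is either $\eta^i$ with $|\eta|=1$, $\eta\ne1$, or a coordinate of $\eta^iV_i$ with $|\eta|=1$. In both cases $\sum|v_i|=O_\P(N)$ and the partial sums of $v_i$ are uniformly $o_\P(N)$. Approximating $f_N$ by step functions shows that these entries tend to zero. Hence $Q_{[Nt]}\Rightarrow\cQ(t)$, locally uniformly in $t>0$.

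Jointly with this, $N^{-\kappa}\Psi_\gamma(M_{[Nt]})\Rightarrow H(t)$. In (i), only the terms with $l=k$ survive, and $c_j>0$ because $T$ has no zero column. In (ii), $N^{-2}M_{[Nt]}\Rightarrow\Gamma(J(t))$. In (iii), take the determinant of the Gram matrix. In (iv), $NM_{[Nt]}^{-1}$ tends to $(T')^{-1}\diag(0,F_0^{-1}/t)T^{-1}$.

Finally, $\Psi_\gamma(M_n)$ is nondecreasing in $n$. The process $H$ is continuous and strictly increasing, and by scaling it maps $(0,\infty)$ onto itself. So with $N=h^{1/\kappa}$ we have, jointly, $\tau_\gamma(h)/N\Rightarrow H^{-1}(1)$. \eop

The next lemma replaces stopping by a change of measure at a fixed time. A dot denotes the time derivative.

\begin{lemma}
Let $\Xi$ be a continuous process and $H$ a positive, strictly increasing $C^1$ process on $(0,\infty)$. Suppose that the law of $(\Xi(ct),c^{-\kappa}H(ct))_{t>0}$ does not depend on $c>0$, where $\kappa>0$. Then, for measurable $f\ge0$,
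$$
\E f\big(\Xi(H^{-1}(1))\big)=\E\left[f(\Xi(1))\frac{\dot H(1)}{\kappa H(1)}\right].
$$
\end{lemma}

{\sl Proof.} The law of $\Xi(H^{-1}(s))$ does not depend on $s$. Integrate over $s\in[1,e]$ against $ds/s$, substitute $s=H(t)$, and use scaling. The left-hand side becomes
$$
\int_0^\infty\E\left[f(\Xi(t))\frac{t\dot H(t)}{H(t)}I_{(1\le H(t)\le e)}\right]\frac{dt}t
=\E\left[f(\Xi(1))\frac{\dot H(1)}{H(1)}\int_0^\infty I_{(1\le t^\kappa H(1)\le e)}\frac{dt}t\right].
$$
The inner integral equals $1/\kappa$. \eop

We now examine one simple frequency. Let $W$ be a standard Brownian motion in $\R^d$, $d\in\{1,2\}$, and put
\begin{equation}\label{3.4}
J=\int_0^1|W|^2dt,\qquad \cZ=\frac{\int_0^1W'dW}{\sqrt J}=\frac{|W(1)|^2-d}{2\sqrt J},\qquad \ell=\frac{|W(1)|^2}J.
\end{equation}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

\begin{lemma}
The measure $d\P^*=\frac12\ell\,d\P$ is a probability under which $\cZ$ is standard normal. Its conditional laws $\P_z$ given $\cZ=z$ can be chosen so that the following hold, with $z$ outside a Lebesgue null set.

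{\rm(a)} The function $g(z)=\E_z\ell^{-1}$ is bounded. It tends to $1$ as $z\to-\infty$ and to $0$ as $z\to+\infty$.

{\rm(b)} For each $\delta>0$, $\E_z\big[(1+\ell^{-1})I_{(|4z^2J/d^2-1|>\delta)}\big]\to0$ as $z\to-\infty$.

{\rm(c)} The $\P_z$-laws of $1/J$ are tight as $z\to+\infty$.
\end{lemma}

{\sl Proof.} {\it Step 1: a monotone coupling.} Let $\nu_s$ be the inverse of $H(t)=\int_0^t|W|^2du$. Then $\beta(s)=\int_0^{\nu_s}W'dW$ is a Brownian motion. Put $\rho_s=|W(\nu_s)|^2/2$. By It\^o's formula $\rho_s=\beta(s)+d\,\nu_s/2$, and $\nu_s=\int_0^s(2\rho_u)^{-1}du$ because the zeros of $W$ form a null set. Thus $\rho$ is a Bessel process of dimension $1+d/2$ started at zero. Apply Lemma 3.3 with $\kappa=2$ and
$$
\Xi(t)=\Big(H(t)^{-1/2}\int_0^tW'dW,\ \ H(t)/t^2,\ \ t|W(t)|^2/H(t)\Big).
$$
It shows that the $\P^*$-law of $(\cZ,J,\ell)$ is the $\P$-law of $(\beta(1),\nu_1^{-2},2\rho_1\nu_1)$. This proves the first assertion.

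Write $\beta(s)=b(s)+zs$, where $z=\beta(1)$ and $b$ is an independent Brownian bridge. Then
\begin{equation}\label{3.5}
\rho_s=b(s)+zs+\frac d4\int_0^s\frac{du}{\rho_u},\qquad\rho_s\ge0,\quad0\le s\le1.
\end{equation}
Suppose $\rho$ and $\tilde\rho$ solve (\ref{3.5}) with the same $b$ and with $z\le\tilde z$. The difference $\rho-\tilde\rho$ is absolutely continuous, starts at zero, and has nonpositive derivative a.e.\ where it is positive. Hence $\rho\le\tilde\rho$. In particular the solution is unique. By Fubini's theorem it exists a.s.\ for every $z$ outside a null set, which we exclude from now on.

Denote by $\rho(z)$ and $\nu(z)$ the resulting values of $\rho_1$ and $\nu_1$. They realize the conditional laws, with
$$
J=\nu(z)^{-2},\qquad\ell=2\rho(z)\nu(z),\qquad\rho(z)=z+\tfrac d2\nu(z).
$$
Moreover $\rho(z)$ is nondecreasing and $\nu(z)$ is nonincreasing in $z$. This gives (c). For $z<0$ we have $4z^2J/d^2=(1+\rho(z)/|z|)^{-2}$. The variables $\rho(z)$ are tight as $z\to-\infty$, and $\ell\ge4\delta z^2/d$ on $\{\rho(z)>\delta|z|\}$. This gives (b). Next,
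$$
\frac{|z|}\ell=\frac d{4\rho(z)(1+\rho(z)/|z|)}\quad(z<0),\qquad
\frac z\ell=\frac1{\nu(z)(2+d\,\nu(z)/z)}\quad(z>0).
$$
Consequently,
\begin{equation}\label{3.6}
|z|g(z)\ \hbox{is nondecreasing in $|z|$ on each half-line.}
\end{equation}

For $|z|\le z_0$ we have $2g(z)\le\E[\rho(-z_0)^{-1}\nu(z_0)^{-1}]$. The density of $\rho_1$ is proportional to $x^{d/2}e^{-x^2/2}$, so by monotonicity
$$
\Phi(-z_0)\,\E\rho(-z_0)^{-5/4}\le\E\rho_1^{-5/4}<\infty,
$$
$$
\Phi(-z_0)\,\E\nu(z_0)^{-5}\le\E\nu_1^{-5}=\tfrac12\E\big[|W(1)|^2J^{3/2}\big]<\infty.
$$
By H\"older's inequality, $g$ is locally bounded.

{\it Step 2: integrals of $g$.} We show that, as $r\to\infty$,
\begin{equation}\label{3.7}
\int_{-r}^0g(z)\,dz=r+o(r),\qquad\int_0^rg(z)\,dz=o(r).
\end{equation}
The $\P$-density of $\cZ$ is $2\varphi g$. For $a\in\R$, let $\P^a$ be the law under which $dW=aW\,dt+d\widetilde W$ with a Brownian motion $\widetilde W$. By Girsanov's theorem, $d\P^a/d\P=\varphi(\cZ-a\sqrt J)/\varphi(\cZ)$. Hence, for an interval $\mathcal I\subset[-r,r]$, Fubini's theorem gives
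\begin{equation}\label{3.8}
2(2\Phi(r)-1)\int_{\mathcal I}g(z)\,dz=\int_\R\E^a\left[\sqrt J;\ \cZ\in\mathcal I,\ |\cZ-a\sqrt J|\le r\right]da.
\end{equation}
Put $v_a=\E^aJ=d(e^{2a}-1-2a)/(4a^2)$. Since $J$ is a nonnegative quadratic form in centered Gaussian variables, $\E^ae^{-sJ}\le(1+2sv_a)^{-1/2}$. Taking $s=1/(2xv_a)$ yields $\P^a(J\le xv_a)\le2\sqrt x$. On the event in (\ref{3.8}) we have $|a|\sqrt J\le2r$. The integrand is therefore at most
\begin{equation}\label{3.9}
\min\big\{\sqrt{v_a},\ 8r^2/(a^2\sqrt{v_a})\big\}.
\end{equation}
For $a\ge1$ this is at most $Ca^{-1}\min(e^a,r^2e^{-a})$. So the range $a\ge-1$ contributes $O(r/\log r)$.

For $a<-1$ put $a=-r^2u$. The contribution of this range, divided by $r$, is
$$
\int_{r^{-2}}^\infty\E^{-r^2u}\left[r\sqrt J;\ \cZ\in\mathcal I,\ |\cZ-a\sqrt J|\le r\right]du.
$$
By (\ref{3.9}) the integrand is at most $C\min(u^{-1/2},u^{-3/2})$. Fix $u$. In the identity $2|a|J=d-|W(1)|^2+2\int_0^1W'd\widetilde W$, the last two terms tend to zero in $L^1$. Thus $r^2J\to d/(2u)$ in $L^1$, and both $\cZ/r$ and $a\sqrt J/r$ tend in probability to $-\sqrt{ud/2}$. By dominated convergence the integral tends to $0$ for $\mathcal I=[0,r]$, and to $\int_0^{2/d}\sqrt{d/(2u)}\,du=2$ for $\mathcal I=[-r,0]$. This proves (\ref{3.7}).

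{\it Step 3: pointwise limits.} By (\ref{3.6}), for $c>1$ and either choice of sign,
$$
\int_{r/c}^rg(\pm x)\,dx\le r\,g(\pm r)\log c\le\int_r^{cr}g(\pm x)\,dx.
$$
Divide by $r\log c$, use (\ref{3.7}), and let $c\downarrow1$. This gives the two limits in (a), and boundedness follows from local boundedness. \eop

\section{Appendix.}

We state the two limit theorems used above and then prove Theorems 2.2 and 2.3.

\medskip
{\bf Proposition A} (a case of Jacod and Shiryaev (2003), Theorem VIII.3.33). Let the random vectors $G^N_{i-1}$ be functions of $\varepsilon_1,\ldots,\varepsilon_{i-1}$. Suppose that, in probability and for each $t$, $\max_{i\le Nt}\|G^N_{i-1}\|\to0$ and $\sum_{i\le Nt}G^N_{i-1}(G^N_{i-1})'\to t\Sigma$ with $\Sigma$ nonrandom. Then $\sum_{i\le Nt}G^N_{i-1}\varepsilon_i$ converges in law to a Brownian motion with covariance $\Sigma$.

\medskip
{\bf Proposition B} (a case of Kurtz and Protter (1991), Theorem 2.2). Let $W^N$ be martingales with $\sup_N\E\|W^N(t)\|^2<\infty$ for each $t$, and let $Y^N$ be adapted. If $(Y^N,W^N)\Rightarrow(Y,W)$ in the Skorokhod topology, then $(Y^N,W^N,\int Y^N_-dW^N)\Rightarrow(Y,W,\int Y_-dW)$.

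\medskip
{\sl Proof of Theorem 2.2.} Let $(\cZ_j,J_j,\ell_j)$ be the variables (\ref{3.4}) built from $W_j$, and let $g_j$ be the corresponding function in Lemma 3.4. Then $\re S_j(1)=\cZ_j\sqrt{J_j}$. If $d_j=2$, the skew-product representation of planar Brownian motion shows that $\im S_j(1)$ is $\mathcal N(0,J_j)$ given the path $|W_j|$. Hence
\begin{equation}\label{4.1}
\cQ(1)=\cZ_1^2+\ldots+\cZ_m^2+\chi^2_{p-m},
\end{equation}
where the last term is independent of the $m$ independent triples.

In cases (ii)--(iv) of Lemma 3.2,
\begin{equation}\label{4.2}
\frac{\dot H(1)}{\kappa H(1)}=w_0+\frac12\sum_{j=1}^mw_j(J)\,\ell_j,\qquad w_0+\sum_{j=1}^mw_j=1.
\end{equation}
Here $w_0\ge0$ is a constant, and the $w_j\ge0$ are continuous and homogeneous of degree zero on $(0,\infty)^m$. In case (iv), and for a fixed sample size, $w_0=1$. In case (iii), $w_0=p_0/(2p-p_0)$ and $w_j=2d_j/(2p-p_0)$. In case (ii), write $\Gamma=\sum J_jP_j$ with nonzero nonnegative definite matrices $P_j$. Then
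$$
w_0=0,\qquad w_j=J_j\tr(P_j\Gamma^{\gamma-1})/\tr\Gamma^\gamma,
$$
where powers are taken on the range of $\Gamma$, which does not depend on $J$.

Let $w_j^\infty$ be the limit of $w_j$ when $J_j\to\infty$ and the other coordinates tend to finite positive limits. We check below that it exists. We first prove that
\begin{equation}\label{4.3}
\lim_{q\to\infty}R_{\theta,\gamma}(q)=\frac12\Big(1+w_0+\sum_{j=1}^mw_j^\infty\Big).
\end{equation}
Let $\xi$ be standard normal in $\R^p$. For $z\in\R^m$, let $\P_z$ be the product of the conditional laws in Lemma 3.4. By Lemmas 3.2--3.4 and (\ref{4.1}), (\ref{4.2}),
\begin{equation}\label{4.4}
R_{\theta,\gamma}(q)=\E\left[\mathcal D(\xi_1,\ldots,\xi_m)\ \big|\ \|\xi\|^2>q\right],
\end{equation}
$$
\mathcal D(z)=2^mw_0\prod_{i=1}^mg_i(z_i)+2^{m-1}\sum_{j=1}^m\E_z\Big[w_j(J)\prod_{i\ne j}\ell_i^{-1}\Big].
$$
The function $\mathcal D$ is bounded. Let $\|z\|\to\infty$ and $z/\|z\|\to u$, where no coordinate of $u$ is zero. The $j$th expectation is the integral of $w_j(\|z\|^2J)$ against a product measure of total mass $\prod_{i\ne j}g_i(z_i)$.

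If $u_i>0$ for some $i\ne j$, this mass tends to $0$. Otherwise it tends to $1$, and by Lemma 3.4(b), $\|z\|^2J_i\to d_i^2/(4u_i^2)$ in measure for $i\ne j$. The same holds for $i=j$ if $u_j<0$. If $u_j>0$, then $\|z\|^2J_j\to\infty$ in measure by Lemma 3.4(c). Therefore
$$
\mathcal D(z)\to
\begin{cases}
2^{m-1}(1+w_0),&\hbox{if all $u_i<0$},\\
2^{m-1}w_j^\infty,&\hbox{if $u_j$ is the only positive coordinate},\\
0,&\hbox{if at least two coordinates are positive}.
\end{cases}
$$
The direction of $\xi$ is uniform and independent of $\|\xi\|$, and each sign pattern of $(\xi_1,\ldots,\xi_m)$ has probability $2^{-m}$. Bounded convergence in (\ref{4.4}) gives (\ref{4.3}).

If the $w_j$ are constant, (\ref{4.3}) equals $1$. This covers the fixed sample size, cases (iii) and (iv), and $m=1$. In case (ii) with $m\ge2$, let $J_j\to\infty$ as above.

Suppose $\gamma>0$. The nonzero eigenvalues of $\Gamma$ stay away from zero, and the largest tends to infinity. So $w_i\le C\tr\Gamma^{\gamma-1}/\tr\Gamma^\gamma\to0$ for $i\ne j$. Thus $w_j^\infty=1$, and (\ref{4.3}) equals $(m+1)/2$.

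Suppose $\gamma<0$ and $p_0=0$. Then $\Gamma^{-1}=\sum J_i^{-1}\widetilde P_i$ with nonzero nonnegative definite $\widetilde P_i$, and $w_j=\tr(J_j^{-1}\widetilde P_j\Gamma^{\gamma+1})/\tr\Gamma^\gamma$. The eigenvalues $\mu_l$ of $\Gamma^{-1}$ are bounded, and $J_j^{-1}\widetilde P_j\le\Gamma^{-1}$. Computing the trace in an eigenbasis bounds the numerator by
$$
\sum_l\mu_l^{|\gamma|-1}\min(\mu_l,C/J_j)\to0.
$$
The denominator stays away from zero because $m\ge2$. Thus $w_j^\infty=0$, and (\ref{4.3}) equals $1/2$. \eop

{\sl Proof of Theorem 2.3.} We mix over alternatives in which the multiple root splits into one slowly explosive root and $k-1$ strongly damped roots. These alternatives occupy a much larger information volume than a ball of radius $\sqrt q$. Write $d=d_1$. The quantities $S_j,J_j,\cQ,H,\dot H$ are taken at $t=1$, with $H$ as in Lemma 3.2(i).

{\it Step 1: change of measure.} Let $a=(a_0,\ldots,a_m)$, with $a_0\in\R^{p_0}$ and $a_j\in\F_j^{k_j}$, so that $a$ has $p$ real coordinates. Let $\P^a$ be the law under which
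$$
dW_0=a_0\,dt+d\widetilde W_0,\qquad dW_j=a_j'Y_j\,dt+d\widetilde W_j,
$$
with independent Brownian motions $\widetilde W_j$. Then $d\P^a/d\P=e^L$, where
$$
L=\sum_{j=0}^m\Big(\re a_j^*S_j-\frac12a_j^*J_ja_j\Big).
$$
Completing the square gives
$$
\cQ=2L+\Delta,\qquad\Delta=\sum_{j=0}^m(S_j-J_ja_j)^*J_j^{-1}(S_j-J_ja_j).
$$
Put $\cV=\prod_{j\ge1}(\det J_j)^{d_j/2}$. For every path, $\cV\int I_{(\Delta\le C_1)}da$ is the volume of a ball of radius $\sqrt{C_1}$ in $\R^p$. By Lemma 3.3, $\P(Q_{\theta,1}>q)\ge(2k)^{-1}\P(\cQ>q,\ \dot H\ge H)$. Hence, for any fixed $C_1>0$,
\begin{equation}\label{4.5}
\P(Q_{\theta,1}>q)\ge c\,e^{-q/2}\int\E^a[\cV;\mathcal E]\,da,\quad
\mathcal E=\{\Delta\le C_1,\ q<2L\le q+1,\ \dot H\ge H\}.
\end{equation}
The same lower bound holds for $\P(\cQ>q)$, that is, for a fixed sample size.

{\it Step 2: choice of the alternatives.} Identify $a_j$ with the polynomial $\pi_j(s)=s^{k_j}-\sum_la_{j,l}s^{k_j-l}$. With $\partial=d/dt$, the equation under $\P^a$ reads $\pi_j(\partial)Y_{j,k_j}=\partial\widetilde W_j$. Let $\mu$ be large; it will be a fixed multiple of $q$. Define $\lambda_0\asymp\log\mu$ by
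$$
\lambda_0^{k-1}e^{\lambda_0}=\mu^{k-1/2}.
$$
Put $n_1=k-1$ and $n_j=k_j$ for $j\ge2$. Let $\psi_j$ range over a closed ball of monic polynomials of degree $n_j$ over $\F_j$, centered at $(s+1)^{n_j}$ and so small that all their roots have negative real part. Write $\psi_j^\mu(s)=\mu^{n_j}\psi_j(s/\mu)$ and take
$$
\pi_1=(s-\lambda)\psi_1^\mu,\quad\lambda\in\F_1,\ |\lambda-\lambda_0|\le1;\qquad\pi_j=\psi_j^\mu\ \ (j\ge2);\qquad\|a_0\|^2\le\mu.
$$
The parameter $\vartheta=(\lambda-\lambda_0,\psi_1,\ldots,\psi_m,a_0/\sqrt\mu)$ ranges over a fixed compact subset of $\R^p$ of positive measure. The map $\vartheta\mapsto a$ is injective, because $\lambda$ is the only root of $\pi_1$ in the right half-plane. All estimates below are under $\P^a$ and uniform in $\vartheta$.

Put $u_1=(\partial-\lambda)Y_{1,k}$, $u_j=Y_{j,k_j}$ for $j\ge2$, and $\mathcal U_j=(\mu^{l-1/2}\partial^{\,n_j-l}u_j)_{1\le l\le n_j}$. Then
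$$
d\,\mathcal U_j=\mu A_{\psi_j}\mathcal U_j\,dt+\sqrt\mu\,e_1\,d\widetilde W_j,
$$
where $A_{\psi_j}$ is the companion matrix of $\psi_j$. This is a stable Ornstein--Uhlenbeck process run at speed $\mu$, and its covariance kernel is bounded by $Ce^{-c\mu|t-s|}$. Consequently $\int_0^1\bar{\mathcal U}_j\mathcal U_j'\,dt=G_j+o_\P(1)$, where the stationary covariance $G_j$ satisfies $cI\le G_j\le CI$. Also $\int_0^1\bar f\,\mathcal U_j\,dt=O_\P(\mu^{-1/2})$ for any nonrandom $f$ of norm one in $L^2[0,1]$.

The process $y=\psi_1^\mu(\partial)Y_{1,k}$ satisfies $dy=\lambda y\,dt+d\widetilde W_1$. With norms in $L^2[0,1]$, put
$$
f(t)=\frac{e^{\lambda t}}{\|e^{\lambda\cdot}\|},\qquad
\eta=\frac{\int_0^1e^{-\lambda s}d\widetilde W_1}{\|e^{-\lambda\cdot}\|},\qquad
v=\|e^{\lambda\cdot}\|\,\|e^{-\lambda\cdot}\|\asymp\frac{\mu^{k-1/2}}{\lambda_0^k}.
$$
The variable $\eta$ is standard normal in $\F_1$, and $|f(1)|\to\infty$. We have
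$$
y(t)=v\eta f(t)-\int_t^1e^{\lambda(t-s)}d\widetilde W_1(s),
$$
and the last term has bounded variance.

{\it Step 3: limits in the new coordinates.} Replace the regressors $Y_1$ by $(y/v,\mathcal U_1)$, and $Y_j$ by $\mathcal U_j$ for $j\ge2$. Let $\widetilde J_j$ be the new Gram matrices, and let $\widetilde S_j$ be the integrals of the conjugate new regressors against $d\widetilde W_j$. Put $\widetilde J_0=I$ and $\widetilde S_0=\widetilde W_0(1)$. Then $\Delta=\sum\widetilde S_j^*\widetilde J_j^{-1}\widetilde S_j$. By Step 2 and the It\^o isometry,
\begin{equation}\label{4.6}
\widetilde J_1=\diag(|\eta|^2,G_1)+o_\P(1),\quad\widetilde J_j=G_j+o_\P(1)\ \ (j\ge2),\quad\widetilde S_j=O_\P(1).
\end{equation}

The polynomials $\psi_1^\mu$ and $s^i(s-\lambda)$, $0\le i\le k-2$, have determinant $\pm\psi_1^\mu(\lambda)$ in the monomial basis. Up to sign, this is also the Jacobian over $\F_1$ of the map $(\lambda,\psi_1^\mu)\mapsto\pi_1$. The two factors cancel in $\cV\,da$, which leaves
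\begin{equation}\label{4.7}
\cV\,da=\mu^{p/2}(v/\sqrt\mu)^d\prod_{j\ge1}(\det\widetilde J_j)^{d_j/2}\,d\vartheta.
\end{equation}

Expand the polynomials $s^k-\pi_1(s)$ and $1$ in the same basis. The coefficient of $\psi_1^\mu$ is found by setting $s=\lambda$. The others are bounded by passing to the variable $s/\mu$, since $\lambda/\mu\to0$. We get
$$
a_1'Y_1=\frac{\lambda^k}{\psi_1^\mu(\lambda)}\,y+\sqrt\mu\,b_1'\mathcal U_1,\qquad
\psi_1^\mu(\lambda)Y_{1,k}=y+\mu^{-1/2}b'\mathcal U_1,
$$
with bounded nonrandom vectors $b_1,b$. For $j\ge2$ we have $a_j'Y_j=\sqrt\mu\,b_j'\mathcal U_j$ with bounded $b_j$, and $Y_{j,k_j}=\mu^{1/2-k_j}\mathcal U_{j,k_j}$. Further, $|\psi_1^\mu(\lambda)|\asymp\mu^{k-1}$, so $|\lambda^kv/\psi_1^\mu(\lambda)|\asymp\sqrt\mu$. Now $2L$ is the integral of the squared drift plus a stochastic integral of order $\sqrt\mu$. Hence
\begin{equation}\label{4.8}
2L/\mu=\alpha_1|\eta|^2+\alpha_0+o_\P(1),\qquad C_0^{-1}\le\alpha_1\le C_0,\quad0\le\alpha_0\le C_0,
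\end{equation}
with nonrandom $\alpha_0,\alpha_1$ and a constant $C_0\ge1$. With $\varkappa=|\psi_1^\mu(\lambda)|^2/(c_1v^2)$, the same formulas give
\begin{equation}\label{4.9}
\varkappa H=|\eta|^2+o_\P(1),\qquad\varkappa\dot H/|f(1)|^2=|\eta|^2+o_\P(1).
\end{equation}

{\it Step 4: the probability of $\mathcal E$.} Choose $\mu=q/(4C_0)$. Let $\xi=\re\eta$, and let $\mathcal G$ be generated by the Wiener integrals of the $\widetilde W_j$ that are orthogonal to $\xi$. Then $\xi$ is independent of $\mathcal G$. Every term in (\ref{4.6}), (\ref{4.8}) and (\ref{4.9}) lies in the Wiener chaoses of order at most two. It is therefore a polynomial of degree at most two in $\xi$ with $\mathcal G$-measurable coefficients.

If such a polynomial, evaluated at $\xi$, is $o_\P(1)$ or $O_\P(1)$, then so are its coefficients. This follows by Lagrange interpolation at three independent copies of $\xi$. Thus the three sets of estimates hold uniformly when $\xi$ is replaced by any value in $[1,3C_0]$.

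Since $\P^a(|\im\eta|\le1)>2/3$, for large $q$ there is an event in $\mathcal G$ of probability at least $1/2$ with the following properties. For all $\xi\in[1,3C_0]$,
$$
\widetilde J_j\ge cI,\qquad\Delta\le C_1,\qquad\dot H\ge H,\qquad|\partial L/\partial\xi|\le Cq,
$$
with constants independent of $q$ and $\vartheta$. Moreover $2L/\mu<4C_0$ at $\xi=1$, and $2L/\mu>8C_0$ at $\xi=3C_0$. On this event $2L$ crosses the interval $(q,q+1]$ as $\xi$ runs through $[1,3C_0]$. It lies in that interval for a set of $\xi$ of Lebesgue measure at least $c/q$. Hence
$$
\E^a\Big[\prod_{j\ge1}(\det\widetilde J_j)^{d_j/2};\ \mathcal E\Big]\ge c/q.
$$
Inserting this and (\ref{4.7}) into (\ref{4.5}) gives
$$
\P(Q_{\theta,1}>q)\ge c\,q^{p/2-1}e^{-q/2}\left(\frac{q^{k-1}}{(\log q)^k}\right)^d.
$$
Since $\P(\chi_p^2>q)\asymp q^{p/2-1}e^{-q/2}$, this is (\ref{2.8}). \eop

\end{document}
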